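# Beyond Post-Uniqueness – A Parameterized Trichotomy for Planning on Monotone Classes of Action Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

With plan length as parameter, SAS⁺ planning is known to be fixed-parameter tractable for post-unique instances, W[1]-complete for unary instances and W[2]-complete in general. Such results have been obtained for restrictions chosen in advance. We classify all decidable, subgraph-closed restrictions on the *action graph*, which records the variables that each action changes and those that it only reads. With plan length plus domain size as parameter, every such restriction makes planning fixed-parameter tractable, W[1]-complete or W[2]-complete, and forbidden subgraphs determine which. One algorithm, which starts by regressing from the goal, solves all the tractable cases. The border between W[1] and W[2] is the same for propositional STRIPS. Our W[1]-hardness result needs domains that grow with the plan length.

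## 1 Introduction

Bylander (1994) and Bäckström and Nebel (1995) charted the complexity of planning under syntactic restrictions, and Downey, Fellows and Stege (1999) introduced plan length as a parameter. Bäckström, Chen, Jonsson, Ordyniak and Szeider (2012) joined these lines of work and found three levels of difficulty. Planning is W[2]-complete in general. It is W[1]-complete if each action changes one variable. It is fixed-parameter tractable if the instance is *post-unique*, meaning that no two actions produce the same value of the same variable. Bäckström et al. (2015) settled the case left open there. Kronegger, Pfandler and Pichler (2013) analysed the combinations of nine parameters, and Kronegger, Ordyniak and Pfandler (2019) studied backdoors in the causal graph.

The purpose of this research is to learn what makes short plans easy to find. A list of restrictions cannot answer that question fully, since other easy cases may lie outside the list. What is needed is a theorem about all restrictions of some kind. Chen and Giménez (2010) proved one for causal graphs under standard complexity analysis. We know of no counterpart for structural restrictions when the plan length is a parameter.

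We prove such a theorem for the *action graph*. This is the bipartite graph that joins each action to the variables it mentions, with two kinds of edges that distinguish the variables it changes from those it only reads. Let $\mathcal C$ be any decidable class of action graphs that is closed under subgraphs. Take the plan length plus the domain size as parameter. Then planning on $\mathcal C$ falls into one of three cases.

1. It is fixed-parameter tractable if $\mathcal C$ is *regression-sparse*. Roughly, this says that a backward search from a few goals never meets two large sets of alternative actions that are pairwise connected by short, private chains of interaction.
2. It is W[2]-complete if arbitrarily many actions can change the same arbitrarily many variables.
3. It is W[1]-complete otherwise.

The first case covers post-unique instances over a fixed domain. It also covers planar action graphs and all other nowhere dense classes, as well as classes of neither kind. The W[1] upper bound extends the known one for unary actions to classes with unboundedly many effects. All upper bounds and the W[2]-hardness hold for STRIPS too. The W[1]-hardness does not hold for a fixed domain size, and we do not determine the border of tractability in that setting.

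The closest result outside planning is that first-order model checking on a subgraph-closed class is tractable if the class is nowhere dense (Grohe, Kreutzer and Siebertz 2017) and hard otherwise (Dvořák, Král' and Thomas 2013). We use the algorithm as a subroutine, but nowhere density is not the right condition for planning. Density is harmless where the goal cannot reach it, a theme also found in the directed sparsity of Kreutzer and Tazari (2012). Some reachable density is harmless too, because a large precondition can forbid many actions but can call for only a few. Most of our work goes into removing these two kinds of density and showing that any that remains causes hardness.

Sections 2 and 3 provide the tools and definitions. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 assembles the trichotomy and applies it to examples, and Section 7 discusses its limits.

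## 2 Parameterized Complexity

We assume the usual definitions of FPT, W[1], W[2] and parameterized reductions (Flum and Grohe 2006). We write $[m]=\{1,\dots,m\}$, and logarithms are binary.

An *$r$-subdivision* of a graph replaces its edges by internally disjoint paths of length at most $r$. A graph class is *nowhere dense* if for every $r$ there is an $m$ such that no member contains an $r$-subdivision of $K_m$. It is *effectively* nowhere dense if $m$ is computable from $r$. We use three published results.

**Proposition 1** (Flum and Grohe 2006, Theorem 7.22). *Deciding whether a finite relational structure satisfies an existential first-order sentence is in W[1], with the length of the sentence as parameter.*

**Proposition 2** (Grohe, Kreutzer and Siebertz 2017). *For every effectively nowhere dense class there is a computable $f$ such that a first-order sentence $\varphi$ can be evaluated on a vertex-coloured $n$-vertex member in time $f(|\varphi|)n^2$.*

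**Proposition 3** (Dvořák 2007; Jiang 2011). *From a rational $\varepsilon>0$ one can compute $r$, and from $\varepsilon$ and $m$ one can compute $c$, such that every $n$-vertex graph with more than $cn^{1+\varepsilon}$ edges contains an $r$-subdivision of $K_m$.*

We also need a standard canonical Ramsey statement in the style of Erdős and Rado (1950). A function $f$ on $[m]^2$ has *type* $\tau(f)\subseteq\{1,2\}$ if it takes the same value at two points exactly when they agree in the coordinates in $\tau(f)$.

**Lemma 1.** *From $s$ and $m\ge3$ one can compute $M$ with the following property. Given at most $s$ functions on $[M]^2$ and an $s$-colouring of $[M]^2$, there is an $m\times m$ subgrid on which the colouring is constant, every function has a type, and any two of the functions are identical or have disjoint ranges.*

*Proof.* The product Ramsey theorem gives a subgrid, which we rename $[m]^2$, on which the colouring is constant and the truth of $f(i,j)=g(i',j')$ depends only on $f$, on $g$, on how $i$ compares with $i'$, and on how $j$ compares with $j'$. If such an equation holds with $i<i'$, then
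$$f(1,j)=g(3,j')=f(2,j)\quad\text{and}\quad g(2,j')=f(1,j)=g(3,j').$$
Hence neither function depends on the first coordinate. The same holds for $i>i'$, and likewise for the second coordinate. Taking $f=g$ shows that $f$ has a type. In general, the equation implies $f(i,j)=g(i,j)$, and thus $f=g$. ∎

The following rule for functions that have types is immediate.

> (T) If $g$ takes fewer than $m$ values whenever the values of $f_1,\dots,f_s$ are fixed, then $\tau(g)\subseteq\tau(f_1)\cup\dots\cup\tau(f_s)$.

## 3 Planning Framework

A *SAS⁺ instance* $\mathbb P=\langle V,D,A,I,G\rangle$ has variables $V$, a finite domain $D$ with $|D|\ge2$, actions $A$, an initial state $I:V\to D$ and a partial assignment $G$, the goal. Each action $a$ has partial assignments $\mathrm{pre}(a)$ and $\mathrm{eff}(a)$. It can be executed in a state that agrees with $\mathrm{pre}(a)$, and it overwrites that state with $\mathrm{eff}(a)$. A *plan* is an executable sequence that leads from $I$ to a state agreeing with $G$. STRIPS is the case $|D|=2$.

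An action $a$ *affects* $v$ if $\mathrm{eff}(a)[v]$ is defined. The *action graph* of $\mathbb P$ has vertex set $A\cup V$. It has an *effect edge* $av$ if $a$ affects $v$, whether or not $a$ also has a precondition on $v$. It has a *prevail edge* $av$ if $a$ has a precondition on $v$ but does not affect it.

A class $\mathcal C$ of action graphs is *monotone* if it is closed under isomorphism and under deleting vertices and edges. Membership in $\mathcal C$ is a promise in the following problem.

> **$\mathcal C$-Planning**
> *Instance:* A SAS⁺ instance $\mathbb P$ whose action graph is in $\mathcal C$, and an integer $k\ge1$.
> *Parameter:* $k+|D|$.
> *Question:* Is there a plan for $\mathbb P$ with at most $k$ steps?

Two properties of $\mathcal C$ will decide the complexity. We call $\mathcal C$ *effect-sparse* if there is a $t\ge2$ such that no member contains a $K_{t,t}$ made of effect edges. The second property takes longer to state.

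A *template* is a finite action graph $T$ in which every vertex $u$ has a type $\tau(u)\subseteq\{1,2\}$. Its *blow-up* $T[m]$ has vertices $u_{ij}$ for $i,j\in[m]$, where the first subscript is ignored unless $1\in\tau(u)$ and the second is ignored unless $2\in\tau(u)$. Thus $u$ gives rise to $m^{|\tau(u)|}$ vertices. Each edge $uw$ of $T$ gives the edges $u_{ij}w_{ij}$, of the same kind. We may omit ignored subscripts.

The *rooted* vertices of a template are defined inductively.

- A variable of type $\emptyset$ is rooted.
- An action $a$ is rooted if it affects a rooted variable $x$ with $\tau(x)\subseteq\tau(a)$.
- A variable is rooted if it is adjacent to a rooted action of the same type.

An action $b$ *feeds* an action $a$ *through* $x$ if $b$ affects $x$, $a$ is adjacent to $x$, and $\tau(b)\subseteq\tau(x)$. Informally, rooted actions are those that a few goals can force into a plan, and feeding lets $a$ observe which version of $b$ was chosen.

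A template is an *obstruction* if it has rooted actions $c^1$ of type $\{1\}$ and $c^2$ of type $\{2\}$ that satisfy one of the following conditions.

> **O1:** One of $c^1,c^2$ feeds the other.
>
> **O2:** There are rooted actions $a^1,\dots,a^s$ of type $\{1,2\}$, with $s\ge1$, such that $c^1$ feeds $a^1$, $c^2$ feeds $a^s$, and for each $h<s$ one of $a^h,a^{h+1}$ feeds the other.

We call $\mathcal C$ *regression-sparse* if for every obstruction $T$ there is an $m$ with $T[m]\notin\mathcal C$.

For a first example, let $c^1$ and $c^2$ both affect a variable of type $\emptyset$ and a variable of type $\{1,2\}$. This obstruction has only effect edges. A monotone class that is not effect-sparse contains all action graphs with only effect edges. Hence every monotone regression-sparse class is effect-sparse.

For a second example, take variables $g,x,y$ of types $\emptyset,\{1\},\{2\}$. Let $c^1$ affect $x$ and let $c^2$ affect $y$. Add three actions that affect $g$: one of type $\{1\}$ that reads $x$, one of type $\{2\}$ that reads $y$, and one of type $\{1,2\}$ that reads both. Here O2 holds with $s=1$.

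## 4 Hardness Results

The first result uses the reduction of Bäckström et al. (2012, Theorem 1).

**Theorem 1.** *If $\mathcal C$ is monotone and not effect-sparse, then $\mathcal C$-Planning is W[2]-hard, even for $|D|=2$.*

*Proof.* Given a Hitting Set instance, introduce one variable per set, with initial value 0 and goal value 1. Introduce one action per element, which assigns 1 to the sets containing that element. Plans of length at most $k$ correspond to hitting sets of size at most $k$. The action graph has only effect edges, so it is in $\mathcal C$. ∎

For the second result we reduce from a W[1]-complete problem (Pietrzak 2003).

> **Partitioned Clique**
> *Instance:* A graph on $[m]$ with a proper colouring $\chi$ of $[m]$ onto $[\kappa]$.
> *Parameter:* $\kappa$.
> *Question:* Is there a clique with one vertex of each colour?

**Theorem 2.** *If $\mathcal C$ is monotone and not regression-sparse, then $\mathcal C$-Planning is W[1]-hard, even for instances with $|D|\le k+1$.*

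*Proof.* Fix an obstruction $T$ whose blow-ups are all in $\mathcal C$. Given a Partitioned Clique instance, let $E$ consist of the pairs $(i,j)$ such that $i=j$ or $i$ and $j$ are adjacent.

For each rooted action $a$, fix a variable $\mathrm{var}(a)$ that makes it rooted. If that variable has nonempty type, fix an action that makes the variable rooted, and call it the *parent* of $a$. We make these choices in the order of the inductive definition, so the parent relation is acyclic.

*A counter construction.* Let $T'$ be a subgraph of $T$ whose actions are rooted and linearly ordered. Suppose that it contains, with each action $a$, the edge from $a$ to $\mathrm{var}(a)$. If $a$ has a parent, suppose that $T'$ also contains the parent and its edge to $\mathrm{var}(a)$, and that $a$ precedes its parent.

Call $T'[\kappa]$ the *skeleton*, and let $k_0$ be its number of actions. Order these as in $T'$, breaking ties lexicographically by subscripts. Suppose a skeleton action $a$ is adjacent to $x$ and exactly $h$ earlier skeleton actions affect $x$. Set $\mathrm{pre}(a)[x]=h$, and if $ax$ is an effect edge, set $\mathrm{eff}(a)[x]=h+1$.

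The map $u_{ij}\mapsto u_{\chi(i)\chi(j)}$ sends $T'[m]$ onto the skeleton. Call each vertex a *copy* of its image, and let each edge inherit the values of its image. All variables start at 0. The goal requires each variable of type $\emptyset$ to equal the number of skeleton actions that affect it.

A variable can only grow in steps of one, and each step belongs to one skeleton action. Every plan therefore has the following property.

> (∗) Suppose the plan contains a copy of the skeleton action $a$, adjacent to a copy $x^*$ of $x$. If a skeleton action $b$ precedes $a$ and affects $x$, then the plan contains a copy of $b$ adjacent to $x^*$.

The goal forces a copy of every skeleton action that affects a variable of type $\emptyset$. By (∗), a copy of a parent forces copies of its children. Hence *every plan contains a copy of every skeleton action*.

*Case 1: O1 holds.* By symmetry, let $c^1$ feed $c^2$ through $x$. Let $T'$ consist of $c^2$, its ancestors and the edges required above. Since $1\in\tau(x)$, the variable $x$ is not in $T'$.

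Extend the counter instance by the variables $x_{ij}$, initially 0, and by actions $c^1_i$ that assign 1 to all $x_{ij}$ with $j\in[m]$. Give $c^2_j$ the additional preconditions $x_{jj}=1$ and $x_{ij}=0$ for all $(i,j)\notin E$. If $c^2x$ is an effect edge, let $c^2_j$ write these same values. The resulting action graph is a subgraph of $T[m]$. Set $k=k_0+\kappa$.

Given a clique, execute $c^1_i$ for its $\kappa$ vertices. Then execute, in skeleton order, the copies whose subscripts lie in the clique. This is a plan.

Conversely, a plan contains an action $c^2_j$ with $j$ of each colour. Suppose it contains $c^2_i$ and $c^2_j$ with $(i,j)\notin E$. No $x$-variable ever returns to 0. When $c^2_i$ is executed, $c^1_i$ has therefore occurred and $c^1_j$ has not. When $c^2_j$ is executed, the opposite holds. This is impossible, so we have a clique.

*Case 2: O2 holds and O1 does not.* Consider the undirected graph of feeding pairs among the rooted actions of type $\{1,2\}$. Let $L$ be its component containing $a^1,\dots,a^s$. An action feeds its parent whenever both have type $\{1,2\}$. We can thus extend the child–parent pairs within $L$ to a spanning tree of $L$. Direct each tree edge from an action to one that it feeds, with children directed to parents, and fix the variable through which this happens. For a child–parent pair we use the variable $\mathrm{var}$ of the child.

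Call a coordinate $\iota\in\{1,2\}$ *inherited* if $\tau(\mathrm{var}(a))=\{\iota\}$ for some $a\in L$. If $\iota$ is not inherited, let $x^\iota$ be a variable through which $c^\iota$ feeds a member of $L$.

The actions of $T'$ are those of $L$, the action $c^\iota$ for each non-inherited $\iota$, and all their ancestors. Its edges are those required by the counter construction and those used by the feeding pairs just chosen. Order the actions in three groups:

1. actions of type $\{\iota\}$ for non-inherited $\iota$, with children before parents;
2. the actions of $L$, in a topological order of the directed tree;
3. actions of type $\{\iota\}$ for inherited $\iota$, with children before parents.

Every action now precedes its parent, and in each chosen feeding pair the feeding action comes first. Take the counter instance, delete the actions $a_{ij}$ with $a\in L$ and $(i,j)\notin E$, and set $k=k_0$.

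Given a clique, the vertices with subscripts in the clique form a copy of the skeleton. Execute its actions in order. They touch a variable outside this copy only if some edge $ax$ of $T'$ has $\tau(x)\not\subseteq\tau(a)$. Such an edge must be $c^\iota x^\iota$ with $\tau(x^\iota)=\{1,2\}$. Since O1 fails, all other neighbours of $x^\iota$ in $T'$ belong to $L$ and come later. The precondition on this edge is therefore 0, and no other chosen action touches the outside variable. Hence the sequence is a plan.

Conversely, a plan of length at most $k_0$ contains exactly one copy of each skeleton action. Fix colours $p,q$. The variables used by the tree edges have type $\{1,2\}$. By (∗), the executed copies of all $a_{pq}$ with $a\in L$ thus have the same subscripts $(i_{pq},j_{pq})\in E$.

We claim that $i_{pq}$ does not depend on $q$. If coordinate 1 is inherited through $a\in L$, apply (∗) to $a_{pq}$, the earlier action $a_{p1}$ and their common variable $\mathrm{var}(a)_p$. This gives $i_{pq}=i_{p1}$. Otherwise, (∗) applied at $x^1$ shows that $i_{pq}$ is the subscript of the only executed copy of $c^1_p$. In the same way, $j_{pq}$ does not depend on $p$.

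We obtain vertices $i_p$ and $j_p$ of colour $p$ with $(i_p,j_q)\in E$ for all $p,q$. The colouring is proper, so $i_p=j_p$, and these vertices form a clique.

In both cases the construction takes polynomial time, $k=O(\kappa^2)$, and the values $0,\dots,k$ suffice. ∎

## 5 Membership Results

Throughout this section $\mathcal C$ is effect-sparse with constant $t$, and $N$ is the size of the instance. Section 5.1 gives a compact test for plans, which yields membership in W[1]. Sections 5.2–5.4 develop the FPT algorithm.

### 5.1 Conflict Sets

As in partial-order planning (McAllester and Rosenblitt 1991), introduce two special elements: $o_I$ with effect $I$, and $o_G$ with precondition $G$. For $b\in A\cup\{o_I\}$ and $a\in A\cup\{o_G\}$, the *conflict set* $C(b,a)$ consists of the variables on which $\mathrm{eff}(b)$ and $\mathrm{pre}(a)$ are both defined and differ. Some actions *cover* a set of variables if each variable in the set is affected by one of them.

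The following is the totally ordered case of the familiar truth criterion for plans (cf. Chapman 1987).

**Lemma 2.** *Let $a_0=o_I$ and $a_{\ell+1}=o_G$. Then $\langle a_1,\dots,a_\ell\rangle$ is a plan if and only if $a_{i+1},\dots,a_{j-1}$ cover $C(a_i,a_j)$ for all $0\le i<j\le\ell+1$.*

*Proof.* The value of $v$ before step $j$ is set by the last $a_i$ with $i<j$ that affects $v$. A precondition of $a_j$ on $v$ fails exactly when $v\in C(a_i,a_j)$ for this $i$. ∎

Conflict sets can be large. We shrink them with the reduction that Philip, Raman and Sikdar (2012) used for dominating sets in biclique-free graphs. Put $\rho_t=t$, $\rho_j=k\rho_{j+1}+1$ for $j<t$, and $\rho=\rho_0$.

**Lemma 3.** *For every $C\subseteq V$ one can compute in polynomial time a subset $C^*$ of size at most $\rho$ such that any $k$ or fewer actions that cover $C^*$ also cover $C$.*

*Proof.* Suppose $|C|>\rho$. For a set $Y$ of actions, let $C_Y$ be the set of variables in $C$ that all members of $Y$ affect. Start with $Y=\emptyset$, and add actions as long as $|C_Y|>\rho_{|Y|}$ can be maintained. Effect-sparseness stops this process at some size $j<t$.

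Choose any $v\in C_Y$. The set $C_Y\setminus\{v\}$ has more than $k\rho_{j+1}$ elements, and each action outside $Y$ affects at most $\rho_{j+1}$ of them. Any $k$ actions covering $C\setminus\{v\}$ therefore include a member of $Y$, which affects $v$. Delete $v$ and repeat. ∎

We call $C^*(b,a)$ the *core* of the pair. For $\ell\le k$, Lemma 2 remains true with cores in place of conflict sets.

**Theorem 3.** *If $\mathcal C$ is effect-sparse, then $\mathcal C$-Planning is in W[1], even with $k$ alone as parameter.*

*Proof.* Add an empty action, so that we may look for a plan of length exactly $k$. Build a structure on $A\cup V\cup\{o_I,o_G,\bot\}$, with unary relations marking $A$ and each special element. Add the relation $\mathrm{Aff}(a,v)$, meaning that $a$ affects $v$. For each $p\le\rho$, add a relation $\mathrm{Core}_p(b,a,v)$, meaning that $v$ is the $p$th element of $C^*(b,a)$, or that $v=\bot$ and there is no $p$th element.

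Quantify existentially over $a_0,\dots,a_{k+1}$ and over elements $v_{ijp}$ for $i<j$ and $p\le\rho$. Require $a_0=o_I$, $a_{k+1}=o_G$, $a_1,\dots,a_k\in A$, and
$$\bigwedge_{i<j}\ \bigwedge_{p\le\rho}\Bigl(\mathrm{Core}_p(a_i,a_j,v_{ijp})\wedge\bigl(v_{ijp}=\bot\ \vee\bigvee_{i<h<j}\mathrm{Aff}(a_h,v_{ijp})\bigr)\Bigr).$$
By Lemmas 2 and 3, this sentence holds exactly when there is a plan of length $k$. Proposition 1 applies. ∎

### 5.2 Regression

For the rest of Section 5, let $\mathcal C$ be decidable, monotone and regression-sparse. We search backwards through the cores. Put $B_0=\emptyset$. Let $X_h$ be the union of all $C^*(b,a)$ with $b\in B_h\cup\{o_I\}$ and $a\in B_h\cup\{o_G\}$. Let $B_{h+1}$ be the set of actions that affect a variable in $X_h$. Both sequences are increasing. Write $B=B_k$ and $X=X_k$.

**Lemma 4.** *If there is a plan of length at most $k$, then there is one that uses only actions from $B$.*

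*Proof.* Let $\omega$ be such a plan, and let $\omega_h$ be its subsequence of actions from $B_h$. Then $\omega_h=\omega_{h+1}$ for some $h\le k$. Consider a pair of steps of $\omega_h$, allowing $o_I$ and $o_G$. Their core lies in $X_h$. It is covered by steps of $\omega$ between them, and the steps that affect it belong to $\omega_{h+1}=\omega_h$. Hence $\omega_h$ is a plan. ∎

Partition $X$ into *blocks*, putting two variables in the same block if the same actions affect them. These actions all lie in $B_{k+1}$, and we say that they *affect the block*. Write $[C]$ for the set of blocks that meet $C$.

A *key* of a block is a set of $t$ actions that affect it, or the set of all such actions if there are fewer than $t$. By effect-sparseness, fewer than $t$ blocks can have the same key. Given a key for each block, define a digraph $\Delta$ whose vertices are the blocks and the actions in $B_{k+1}$. Its arcs are:

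- $K\to a$, if $a$ is adjacent to a variable of the block $K$;
- $a\to K$, if $a$ affects $K$;
- $b\to a$, if $b$ is in the key of a block $K$ with $K\to a$.

Each arc has a *witness*: a variable of $K$ that is adjacent to the action or actions at its ends.

An *$(M,r)$-web* in $\Delta$ consists of distinct vertices $p_1,\dots,p_M$, distinct vertices $q_1,\dots,q_M$, and a walk from each $p_i$ to each $q_j$. The walks have length between 1 and $r$, may traverse arcs in either direction, and satisfy two conditions.

> **W1:** No vertex is an inner vertex of more than two walks.
>
> **W2:** In every walk of length at least 2, the two end arcs point away from $p_i$ and $q_j$.

The next lemma connects the algorithm to the obstructions.

**Lemma 5.** *There is a computable function $M(k,r)$ such that $\Delta$ has no $(M(k,r),r)$-web, for any instance and any choice of keys.*

*Proof.* For each action in $B_{k+1}$, fix a variable that it affects and that lies in $X_h$, with $h$ as small as possible. For each variable in $X$, fix a pair $(b,a)$ whose core puts it into $X_h$, again with $h$ as small as possible. Following these choices from an action reaches $o_I$ or $o_G$ within $2k+2$ steps on every branch. We call the objects met on the way its *derivation*.

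Suppose there is an $(M,r)$-web. For each $(i,j)$, list the vertices of its walk, a witness for each arc, the blocks of these witnesses, the members of their keys, and the derivations of all listed actions. The length of the list is bounded by some $s$ computable from $k$ and $r$. Colour $(i,j)$ by the shape of the list: the role of each position, and which positions are joined by effect edges or prevail edges.

Choose $m>\max(\rho,t,2)$ such that $T[m]\notin\mathcal C$ for every obstruction $T$ with at most $s$ vertices. There are finitely many such obstructions and $\mathcal C$ is decidable, so $m$ can be found by search.

If $M$ is large enough, Lemma 1 gives an $m\times m$ subgrid on which the shape is constant and each position is a function with a type. Identify positions that are equal as functions. The positions holding actions and variables then form a template $T$, and $T[m]$ is a subgraph of the action graph. Hence $T$ is not an obstruction. We derive a contradiction in three steps.

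*All actions of $T$ are rooted.* We use induction along derivations. By (T), the variable fixed for an action has type contained in that of the action. So the action is rooted if this variable is.

Now let $v$ be such a variable, with fixed pair $(b,a)$, and give $o_I$ and $o_G$ type $\emptyset$. The pair is determined by $v$, and $v$ takes at most $\rho$ values when the pair is fixed. Thus $\tau(v)=\tau(b)\cup\tau(a)$. The ordinary actions among $b,a$ are adjacent to $v$ and are rooted by induction. Hence $v$ is rooted unless their types are $\{1\}$ and $\{2\}$. In that case $b$ feeds $a$ through $v$, and O1 holds, which is excluded.

*Every position $z$ on the walk has a proxy action $\hat z$ of the same type.* If $z$ is an action, let $\hat z=z$. If $z$ is a block, then (T) shows that $\tau(z)$ is the union of the types of its key members. This union is nonempty: the ends of the walk have types $\{1\}$ and $\{2\}$, and its inner positions have type $\{1,2\}$ by W1.

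Some key member has type exactly $\tau(z)$. Otherwise, two members of types $\{1\}$ and $\{2\}$ would both affect a listed variable of $z$. That variable determines its block and so has type $\{1,2\}$, which gives O1. Let $\hat z$ be a key member of type $\tau(z)$.

*The proxies form an obstruction.* Consider an arc $z\to z'$ of the walk, with witness $x$. The action $\hat z$ affects $x$, and $\hat z'$ is adjacent to $x$. We have $\tau(z)\subseteq\tau(x)$ in each of the following situations:

- $z$ is a block, since $x$ determines $z$;
- $z$ and $z'$ are actions, since $z$ belongs to the key of the block of $x$;
- $z'$ is a block at an inner position, since then $\tau(x)=\{1,2\}$.

In these situations $\hat z$ feeds $\hat z'$. By W2, the only remaining possibility is a walk that consists of one arc from an action to a block. There we use the reverse arc, which also exists. Consequently O1 holds if the walk has length 1, and O2 holds if it is longer. This is the desired contradiction. ∎

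### 5.3 Thinning the Preconditions

Lemma 5 does not make $\Delta$ nowhere dense. It allows subdivided cliques whose branch vertices are actions with many prevail edges. We now reduce each action to boundedly many precondition edges, and record the remaining conflicts with the actions that cause them.

The first count in the next proof is a standard argument for sparse bipartite graphs (see, e.g., Gajarský et al. 2017).

**Lemma 6.** *Let $s\ge2$ and $q\ge1$. Consider a bipartite graph on $n$ vertices that has no $K_{s,s}$. Suppose that $|E(J)|\le q|V(J)|$ for every simple graph $J$ on right vertices whose edges can be assigned distinct left vertices, each adjacent to both ends of its edge. Put*
$$\gamma=q+s(2q)^{s-1},\qquad Q=4\gamma s(1+\log n).$$
*Then one can, in polynomial time, assign each edge to one of its ends so that each left vertex $u$ receives $\min(s,\deg u)$ edges and each right vertex receives at most $Q$.*

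*Proof.* Let $U$ be a set of left vertices that each have at least $s$ neighbours in a set $W$ of right vertices. We first show that $|U|\le\gamma|W|$.

Build a graph $J$ on $W$ by going through $U$. Whenever the current vertex has two neighbours in $W$ that are not yet joined, use it to join one such pair. At most $q|W|$ vertices are used. The hypothesis also applies to the subgraphs of $J$, so $J$ is $2q$-degenerate and has at most $(2q)^{s-1}|W|$ cliques of size $s$. Every unused vertex is adjacent to all of some such clique, and each clique has fewer than $s$ common neighbours. This proves the bound.

Next we show that at most $Q|W|$ edges join $U$ to $W$. For $\delta=s,2s,4s,\dots$, let $U_\delta$ contain the vertices of $U$ whose number of neighbours in $W$ lies in $[\delta,2\delta)$. Retain each vertex of $W$ independently with probability $s/\delta$. A binomial distribution with integer mean has that mean as a median, so each member of $U_\delta$ retains at least $s$ neighbours with probability at least $1/2$. Applying the first bound to the sample and taking expectations gives
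$$|U_\delta|/2\le\gamma|W|s/\delta .$$
Thus $U_\delta$ accounts for at most $4\gamma s|W|$ edges. There are at most $1+\log n$ relevant values of $\delta$.

Now delete the vertices one at a time, assigning to each its remaining edges. Delete a left vertex of degree at most $s$ if there is one. Otherwise delete a right vertex of minimum degree, which is at most $Q$ by the second bound. Finally, reassign edges to left vertices until each has exactly the stated number. ∎

**Lemma 7.** *There is a computable $g$ for which one can compute, in time $g(k)N^{O(1)}$, a set $S(a)$ of blocks and a set $R(a)\subseteq B$ for every $a\in B$, such that:*

1. *$|S(a)|\le g(k)$ and $|R(a)|\le g(k)N^{1/k}$;*
2. *$[C^*(o_I,a)]\subseteq S(a)$, and $K\to a$ for every $K\in S(a)$;*
3. *for all $b,a\in B$, either $a\in R(b)$ or $[C^*(b,a)]\subseteq S(a)$.*

*Proof.* We apply Lemma 6 to three bipartite graphs. Put $t'=\max(t,M(k,1))$.

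(a) The left side consists of the blocks and the right side is $B_{k+1}$. The edges are the arcs $b\to K$, and $s=t$. The edges assigned to a block define a key for it. We use these keys in (b) and (c).

(b) The left side is $B$ and the right side consists of the blocks. The edges are the arcs $K\to a$, and $s=t'$.

(c) Both sides are copies of $B$. Each arc $b\to a$ joins $b$ on the right to $a$ on the left, and $s=t'$.

Graph (a) has no $K_{t,t}$ by effect-sparseness. In (b) or (c), a $K_{t',t'}$ would be a web with walks of length 1.

In all three graphs the arcs point from right to left. Let $J$ be as in Lemma 6. An $r$-subdivision of $K_{2M}$ in $J$ then gives an $(M,2r)$-web. Condition W1 holds because a vertex of $\Delta$ occurs at most once on each side. For (a), we apply this observation with an arbitrary choice of keys.

Lemma 5 and Proposition 3 therefore allow $q=cN^\varepsilon$, where $\varepsilon=1/(4kt')$ and $c$ is computable from $k$. A common bound $Q$ for the three applications then satisfies $Q+Q^2\le g(k)N^{1/k}$ for a computable $g$.

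Let $S(a)$ contain the blocks assigned to $a$ in (b), the blocks in $[C^*(o_I,a)]$, and the blocks in $[C^*(b,a)]$ for each arc $b\to a$ assigned to $a$ in (c). Its size is at most $t'+\rho+t'\rho$.

Let $R(b)$ contain $a$ if the arc $b\to a$ is assigned to $b$ in (c). Let it also contain $a$ if, for some block $K$, the arc $b\to K$ is assigned to $b$ in (a) and $K\to a$ is assigned to $K$ in (b). Its size is at most $Q+Q^2$. Enlarging $g$ if necessary, we have properties 1 and 2.

For property 3, suppose $a\notin R(b)$ and $K\in[C^*(b,a)]$. Then $b\to K\to a$. If $b$ is in the key of $K$, the arc $b\to a$ exists and must be assigned to $a$. If $b$ is not in the key, then $b\to K$ is assigned to $b$, so $K\to a$ must be assigned to $a$. In both cases $K\in S(a)$. ∎

### 5.4 Model Checking

The conflicts recorded in the sets $R(b)$ are handled by a deterministic form of random separation (Cai, Chan and Chan 2006).

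**Theorem 4.** *If $\mathcal C$ is decidable, monotone and regression-sparse, then $\mathcal C$-Planning is in FPT.*

*Proof.* Compute the cores, the set $B$, the blocks and the sets of Lemma 7. For each $\ell\le k$ we search for a plan $\langle a_1,\dots,a_\ell\rangle$ over $B$, which suffices by Lemma 4.

*Separation.* Number the actions of $B$ by distinct integers in $[N]$. Call sets $Z_1,\dots,Z_\ell\subseteq B$ *good* for a plan if
$$a_j\in Z_j\quad\text{and}\quad R(a_i)\cap Z_j\subseteq\{a_j\}\qquad\text{for all } i,j\in[\ell].$$
For fixed $j$, we must separate $a_j$ from at most $kg(k)N^{1/k}$ other actions. Each difference of two numbers has at most $\log N$ prime divisors. Hence one of the first $\sigma=\lceil kg(k)N^{1/k}\log N\rceil+1$ primes divides none of these differences. The residue class of $a_j$ modulo that prime can serve as $Z_j$.

These primes have $O(\sigma^3)$ residue classes in total. We try all choices of $Z_1,\dots,Z_\ell$ among them. Their number is at most $g'(k)N^4$ for a computable $g'$, and every plan of length $\ell$ over $B$ has a good choice. For each choice, put
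$$U_j(b)=\bigcup_{a\in R(b)\cap Z_j}[C^*(b,a)].$$
Note that $b$ affects every block in $U_j(b)$.

*The condition to be tested.* Given $a_1\in Z_1,\dots,a_\ell\in Z_\ell$, put $a_0=o_I$ and $a_{\ell+1}=o_G$. For $i<j$, call a block $K$ *required* for $(i,j)$ in each of the following cases:

- $i=0$ or $j=\ell+1$, and $K\in[C^*(a_i,a_j)]$;
- $1\le i<j\le\ell$, $K\in S(a_j)$, and $K$ meets $C(a_i,a_j)$;
- $1\le i<j\le\ell$ and $K\in U_j(a_i)$.

We test whether there is a sequence in which every block required for $(i,j)$ is affected by some $a_h$ with $i<h<j$.

By Lemma 7(3) and because $a_j\in Z_j$, all blocks in $[C^*(a_i,a_j)]$ are required. A sequence that passes the test therefore covers all cores and is a plan. Conversely, take a plan and a good choice for it. Then $U_j(a_i)\subseteq[C^*(a_i,a_j)]$, so every required block meets $C(a_i,a_j)$. The plan passes the test by Lemma 2.

*Expressing the test.* Let $F$ be the graph on $B$ and the blocks that joins $a$ to $K$ if $a$ affects $K$ or $K\in S(a)$.

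Group the actions that affect a block $K$ by the values they assign to its variables. There are at most $|D|^t$ groups, since either $|K|<t$ or fewer than $t$ actions affect $K$. Number the groups of each block. Label an edge $aK$ with the following information:

- whether $a$ affects $K$, and if so, the number of its group;
- whether $K\in S(a)$, and if so, which groups contradict $\mathrm{pre}(a)$ on $K$;
- which of $[C^*(o_I,a)]$, $[C^*(a,o_G)]$ and $U_1(a),\dots,U_\ell(a)$ contain $K$.

Use vertex colours to mark the actions, the blocks, the sets $Z_j$ and the set $[C^*(o_I,o_G)]$. The number of labels is bounded in terms of $k$ and $|D|$. Whether $K$ is required for $(i,j)$ can be read from its colour and from its labelled edges to $a_i$ and $a_j$. The test is thus a first-order sentence $\exists a_1\dots\exists a_\ell\,\forall K\,\psi$, whose length is bounded by a computable function of $k+|D|$.

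*Sparseness.* Put $M=M(k,r)$, and suppose that $F$ contains an $r$-subdivision of a clique on $2M(2g(k)+1)$ vertices. Draw an arrow from a branch action $a$ to another branch vertex if the path between them leaves $a$ through a block that $a$ does not affect. Each vertex has at most $g(k)$ outgoing arrows. Hence some $2M$ branch vertices have no arrows among them. Splitting these into two halves gives an $(M,r)$-web, contrary to Lemma 5.

So for each $k$ the graphs $F$ form a nowhere dense class, with bounds computable from $k$. To obtain one class for all $k$, insert $k$ new vertices into each edge of $F$, and store the label of the edge as their colour. An $r$-subdivision of a clique on at least four vertices can then occur only if $k<r$. The union of these classes over all $k$ is therefore effectively nowhere dense. Rewrite the sentence to follow the subdivided edges, and evaluate it by Proposition 2. The total running time is $f(k+|D|)N^{O(1)}$ for a computable $f$. ∎

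## 6 Summary of Results

Bounded SAS⁺ planning is always in W[2] (Bäckström et al. 2012, Theorem 3). Together with Theorems 1–4, this gives the classification.

**Theorem 5.** *Let $\mathcal C$ be a decidable monotone class of action graphs. With parameter $k+|D|$, the problem $\mathcal C$-Planning is*

1. *in FPT, if $\mathcal C$ is regression-sparse;*
2. *W[1]-complete, if $\mathcal C$ is effect-sparse but not regression-sparse;*
3. *W[2]-complete, if $\mathcal C$ is not effect-sparse.*

Table 1 lists some applications. A *regression step* goes from a variable to an action that affects it, or from an action to an adjacent variable. An *$r$-ball* is the subgraph induced by the vertices reachable in at most $r$ regression steps from some set of at most $r$ variables.

| | Restriction on the action graph | Complexity |
|---|---|---|
| 1 | Each variable is affected by at most $c$ actions | in FPT |
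| 2 | For each $r$, the $r$-balls form a nowhere dense class | in FPT |
| 3 | Each action has at most $c$ effects, and all but $c$ variables have degree at most $c$ | in FPT |
| 4 | Each action has at most one effect edge and one prevail edge | W[1]-complete |
| 5 | Each action has at most two effect edges and no prevail edge | W[1]-complete |
| 6 | Any two actions affect at most $c$ common variables | W[1]-complete |
| 7 | There are no prevail edges | W[2]-complete |

*Table 1: Some consequences of Theorem 5, for fixed $c\ge1$ and parameter $k+|D|$. Row 2 refers to any decidable monotone class with the stated property.*

For rows 1–3, suppose that all blow-ups of an obstruction belong to the class.

In row 1, every effect edge $ax$ of the obstruction has $\tau(a)\subseteq\tau(x)$. All rooted vertices then have type $\emptyset$, a contradiction. This row includes the post-unique instances over any fixed domain.

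In row 2, we use that every obstruction has a path from a vertex of type $\{1\}$ to one of type $\{2\}$ whose inner vertices have type $\{1,2\}$. The path consists of rooted actions and their neighbours. Its copies form a subdivision of $K_{m,m}$ inside an $r$-ball, with $r$ independent of $m$, so the balls are not nowhere dense. This row includes all decidable monotone nowhere dense classes.

In row 3, if $c^\iota$ feeds $a$ through $x$, then the two degree bounds give $\tau(x)=\{\iota\}$ and $\tau(a)\subseteq\{\iota\}$. Neither O1 nor O2 can hold. For $c\ge2$, this class is covered by neither of the first two rows: arbitrarily many actions may affect one variable, while each two of them read a further variable of their own.

For row 4, modify the second example of Section 3. Replace its action of type $\{1,2\}$ by three actions and a variable $v$, all of that type. The first affects $x$ and reads $v$, the second affects $v$, and the third affects $y$ and reads $v$. The result is an obstruction. Turning its prevail edges into effect edges gives one for row 5. The class in row 6 contains that of row 4, and all three classes are effect-sparse. The class in row 7 is not effect-sparse.

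Row 5 is consistent with the tractability of two effects and no preconditions (Bäckström et al. 2015), because an effect edge may carry a precondition.

## 7 Discussion

Bäckström et al. (2012) showed that a partial-order planner exploits post-uniqueness because its search never meets many alternatives. Theorem 5 shows how far this explanation extends. A backward search may meet arbitrarily many alternatives, provided that they do not interact densely. Unless FPT = W[1], no other decidable monotone restriction on action graphs gives tractability for our parameter. The algorithm relies on Ramsey bounds and general model checking, so we make no claim about its practical speed.

The domain size cannot be fixed in Theorem 2. Consider the graphs with one variable $g$ that is read by no action except those affecting it. Each of these actions affects only $g$ and reads at most two other variables. Every other variable is affected by at most one action, which has no further edges. This class contains all blow-ups of the second example in Section 3. However, a shortest plan uses at most $|D|-1$ actions that affect $g$. For a fixed domain one can try all such sequences and treat the other variables independently, in polynomial time.

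For STRIPS, Theorems 1 and 3 thus locate the border between W[1] and W[2], while Theorem 4 gives only a sufficient condition for tractability. Finding the exact condition for a fixed domain remains open. Restrictions on values, such as single-valuedness or post-uniqueness over unbounded domains, also lie outside the classification, since the action graph does not record values.
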